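\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Hh}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{On a Two-Bit Counterexample to Three Capacity Claims for Broadcast Channels With Degraded Message Sets and Message Cognition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Mansour, Schaefer and Boche (arXiv:1501.04490) states that superposition coding attains the capacity region of every three-receiver broadcast channel with degraded message sets and message cognition. It cannot be proved at full strength, because it is false, as already follows from a 2017 example of Nair and Yazdanpanah. This paper gives a short disproof that needs no optimization. The input is two bits, and the third receiver sees the output of the first, of the second, or of neither. One identity bounds the claimed region, and one parity bit across two channel uses exceeds the bound. The same channel refutes the joint and individual secrecy capacity regions claimed for more capable receivers. Further, the main theorem is proved under either of two assumptions: the first two receivers are less noisy than the third, or one of them is a degraded version of the other. If in addition both are strictly more capable than the third, the two secrecy capacity regions are determined. The joint region is then the claimed one, while the individual region needs a correction.
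\end{abstract}

\begin{IEEEkeywords}
broadcast channel, degraded message sets, message cognition, superposition coding, secrecy capacity, counterexample.
\end{IEEEkeywords}

\section{Introduction}
K\"orner and Marton showed in \cite{KM} that superposition coding is optimal for the two-receiver broadcast channel (BC) in which both receivers want a common message and one also wants a private message. With three receivers, two of which want the private message, the same scheme is known to be optimal under order assumptions. In \cite{DT}, Diggavi and Tse took the third receiver to be a degraded version of the other two. In \cite{NE}, Nair and El Gamal relaxed this to the less noisy order, and Salman and Varanasi found more classes in \cite{SV}. Oechtering, Wigger and Timo \cite{OWT} allowed two receivers to know each other's messages and solved several less noisy and more capable classes.

The secrecy version of the problem descends from the work of Wyner \cite{Wyner} and of Csisz\'ar and K\"orner \cite{CK}. In \cite{CE}, Chia and El Gamal treated two legitimate receivers and one eavesdropper, with a matching converse when both legitimate receivers are less noisy than the eavesdropper. If each message only has to be secret on its own, a known message can serve as a one-time pad for another, as in the work of Chen, Koyluoglu and Sezgin \cite{CKS}.

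In \cite{MSB}, Mansour, Schaefer and Boche combined these models. Their Theorem~1, which we regard as the main one, states that superposition coding is optimal without secrecy for \emph{every} channel. Their Theorem~5 states a joint secrecy capacity region when one legitimate receiver is more capable than the eavesdropper. Their Theorem~6 states an individual secrecy capacity region when both are.

We do not give a simpler proof of these statements, since all three are false. For the first, this is due to Nair and Yazdanpanah \cite{NY}, who treated the special case without cognition. They chose a product of two erasure BCs with tuned erasure probabilities, evaluated the superposition region through concave envelopes, and showed that coding over pairs of channel uses does better. We take from them the comparison of one use with two, and the choice of a two-bit input with erasure-type outputs. Such a comparison has recently also shown that Marton's inner bound is not tight \cite{HLL}.

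Our first contribution is a channel for which the region need not be evaluated. The third receiver is a random choice among the first, the second and a useless one, so a single identity bounds the region for all auxiliary variables at once. The same computation disproves Theorems~5 and~6 of \cite{MSB}, for which we know of no earlier counterexample. Our second contribution is a short converse under an order assumption, which recovers the main theorem for two classes of channels. It also gives both secrecy capacity regions for these classes when the legitimate receivers are strictly more capable than the eavesdropper.

Section~\ref{sec:ns} disproves the main theorem and proves its restricted form. Section~\ref{sec:sec} sets up the secrecy criteria and gives one code for both. Section~\ref{sec:cap} disproves the two secrecy theorems and proves their restricted and corrected forms. Two lemmas are proved in the Appendix. The disproof of the main theorem uses neither.

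\subsection*{Notation}
Alphabets are finite, logarithms are binary, and $\oplus$ is bitwise addition modulo two. Entropy, mutual information and relative entropy are $\Hh$, $\I$ and $\mathbb D$. We write $X^i=(X_1,\dots,X_i)$ and $X_i^n=(X_i,\dots,X_n)$. A condition containing the index $j$ is imposed for both $j=1$ and $j=2$. An auxiliary variable $U$ always satisfies the Markov chain $U-X-(Y_1,Y_2,Z)$, and we put
\[
\Delta_j(U)=\I(X;Y_j|U)-\I(X;Z|U).
\]
Rounding of message lengths to integers is suppressed.

\section{BC With Message Cognition and No Secrecy}
\label{sec:ns}
This section recalls the region claimed in \cite[Theorem~1]{MSB}, shows that it can be too small, and gives two conditions under which it is exact.

\subsection{Model and Channel Orderings}
The channel $Q(y_1,y_2,z|x)$ is memoryless. The messages $M_c,M_0,M_1,M_2$ are independent and uniform, with rates $R_c,R_0,R_1,R_2$.

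\begin{definition}
A code of length $n$ maps the four messages to an input $X^n$. Receiver $j$ estimates $(M_c,M_0,M_j)$ from $(Y_j^n,M_{3-j})$, and the third receiver estimates $M_c$ from $Z^n$. The capacity region is the closure of the set of quadruples $(R_c,R_0,R_1,R_2)$ for which the average error probability can be made to vanish as $n\to\infty$.
\end{definition}

\begin{definition}
$Y$ is \emph{less noisy} than $Z$ if $\I(U;Y)\ge\I(U;Z)$ for all $(U,X)$. It is \emph{more capable} than $Z$ if $\I(X;Y)\ge\I(X;Z)$ for all input distributions, and \emph{strictly} so if the inequality is also strict for at least one. $Z$ is a \emph{degraded version} of $Y$ if its channel is that of $Y$ followed by another channel.
\end{definition}

Let $\mathcal R_N$ be the set of nonnegative quadruples such that, for some $(U,X)$,
\begin{equation}\label{eq:RN}
\begin{aligned}
R_c&\le \I(U;Z),\\
R_0+R_j&\le \I(X;Y_j|U),\\
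R_c+R_0+R_j&\le \I(X;Y_j).
\end{aligned}
\end{equation}
Theorem~1 of \cite{MSB} asserts that $\mathcal R_N$ is always the capacity region. Its direct part is standard and correct.

\begin{proposition}\label{prop:sc}
For every channel, $\mathcal R_N$ is contained in the capacity region.
\end{proposition}
\begin{IEEEproof}
Draw cloud centers $u^n(m_c)$ i.i.d.\ from $Q(u)$, and around each draw satellites $x^n(m_c,m_0,m_1,m_2)$ from $Q(x|u)$. The third receiver looks for the unique center jointly typical with its output. Receiver $j$ looks for the unique jointly typical pair of center and satellite consistent with $m_{3-j}$.

There are three kinds of false candidates: a wrong center at $Z$, a wrong satellite of the right center at $Y_j$, and a satellite of a wrong center at $Y_j$. Their numbers have exponents at most the three left sides of \eqref{eq:RN}. By the joint typicality lemma \cite[Ch.~2]{EK}, each passes the test with probability at most $2^{-n(I-\delta)}$, where $I$ is the corresponding right side and $\delta>0$ is as small as we wish. The error thus vanishes if each inequality is strict or has left side zero. Multiplying the rates by $1-\epsilon$ ensures this.
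\end{IEEEproof}

\subsection{A Two-Bit Counterexample}
The channel $Q_\star$ has input $X=(A,B)\in\{0,1\}^2$. At each use it draws a fair bit $F$ and a uniform $G\in\{0,1,2\}$, independently of each other and of the input. With $Y_0$ constant, the outputs are
\[
Y_1=\begin{cases}(0,A),&F=0,\\(1,A\oplus B),&F=1,\end{cases}\qquad
Y_2=\begin{cases}(0,B),&F=0,\\(1,A\oplus B),&F=1,\end{cases}\qquad
Z=(G,Y_G).
\]
For every input distribution, and hence also conditionally on any $U$,
\begin{equation}\label{eq:tap}
3\,\I(X;Z)=\I(X;Y_1)+\I(X;Y_2)\le2.
\end{equation}

\begin{theorem}\label{thm:false}
For $Q_\star$, every point of $\mathcal R_N$ satisfies $3R_c+2R_0\le2$. The capacity region contains $(\frac{49}{144},\frac12,0,0)$, for which $3R_c+2R_0=2+\frac1{48}$. Hence \cite[Theorem~1]{MSB} is false.
\end{theorem}
\begin{IEEEproof}
By \eqref{eq:RN} and \eqref{eq:tap},
\[
3R_c+2R_0\le3\,\I(U;Z)+3\,\I(X;Z|U)=3\,\I(X;Z)\le2.
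\]

Now treat two uses as one channel, written in bold. Let the inputs $(A,B)$ and $(A',B')$ be independent and uniform, and put
\[
D=A\oplus B'.
\]
A receiver sees at most one of $A,B,A\oplus B$ and at most one of $A',B',A'\oplus B'$, and it knows which. The bit $D$ is independent of the bits seen unless it lies in their linear span, that is, unless they are $A$ and $B'$. Receiver 1 never sees $B'$, receiver 2 never sees $A$, and the third receiver sees both with probability $(1/6)^2$. Therefore
\begin{equation}\label{eq:two}
\I(\mathbf X;\mathbf Y_j)=2,\qquad \I(\mathbf X;\mathbf Z)=\tfrac43,\qquad
\I(D;\mathbf Y_j)=0,\qquad \I(D;\mathbf Z)=\tfrac1{36}.
\end{equation}
Let $U$ consist of an independent fair coin together with $D$ on heads and $\mathbf X$ on tails. Then
\[
\I(U;\mathbf Z)=\tfrac12\left(\tfrac1{36}+\tfrac43\right)=\tfrac{49}{72},\qquad
\I(\mathbf X;\mathbf Y_j|U)=1.
\]
Since $\frac{49}{72}+1\le2$, Proposition~\ref{prop:sc} gives the rates $(\frac{49}{72},1,0,0)$ per pair of uses.
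\end{IEEEproof}

\subsection{Capacity Region of Ordered Channels}
\begin{definition}
The channel is \emph{ordered} if (i) both $Y_1$ and $Y_2$ are less noisy than $Z$, or (ii) one of $Y_1,Y_2$ is a degraded version of the other. In case (ii), $Z$ is arbitrary.
\end{definition}

\begin{theorem}\label{thm:ns}
The capacity region of an ordered channel is $\mathcal R_N$, and $|\mathcal U|\le|\mathcal X|+2$ suffices.
\end{theorem}

The converse needs one auxiliary variable that serves both receivers. For $W-X^n-(Y_1^n,Y_2^n,Z^n)$, write $\Delta_j^n(W)=\I(X^n;Y_j^n|W)-\I(X^n;Z^n|W)$. Let $T$ be an independent uniform index in $\{1,\dots,n\}$, and let $X,Y_j,Z$ be the input and outputs at time $T$.

\begin{lemma}\label{lem:one}
For an ordered channel and any such $(W,X^n)$, there is a $U$ with
\[
\I(X^n;Z^n|W)\ge n\,\I(X;Z|U),\qquad \Delta_j^n(W)\le n\,\Delta_j(U).
\]
\end{lemma}
\begin{IEEEproof}
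See Appendix~\ref{app:one}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:ns}]
Achievability is Proposition~\ref{prop:sc}. For the converse, put $W=M_c$ and $M=(M_0,M_1,M_2)$. Fano's inequality and the independence of the messages give, up to $o(n)$,
\begin{equation}\label{eq:fano}
nR_c\le\I(W;Z^n),\qquad n(R_0+R_j)\le\I(M;Y_j^n|W),\qquad n(R_c+R_0+R_j)\le\I(WM;Y_j^n).
\end{equation}
Take $U$ from Lemma~\ref{lem:one}. Since $\I(X^n;Z^n)\le n\I(X;Z)$, and likewise for $Y_j$,
\begin{align*}
\I(W;Z^n)&=\I(X^n;Z^n)-\I(X^n;Z^n|W)\le n\,\I(U;Z),\\
\I(WM;Y_j^n)&\le n\,\I(X;Y_j),\\
\I(W;Z^n)+\I(M;Y_j^n|W)&\le\I(X^n;Z^n)+\Delta_j^n(W)\le n\,[\I(X;Z)+\Delta_j(U)].
\end{align*}
By the support lemma \cite[App.~C]{EK}, any $U$ can be replaced by one with at most $|\mathcal X|+2$ values that preserves the law of $X$ and $\Hh(Y_1|U)$, $\Hh(Y_2|U)$, $\Hh(Z|U)$. So $\mathcal R_N$ is closed, and a subsequence of the laws of $(U,X)$ converges as $n\to\infty$. The limit satisfies
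\begin{align}
R_c&\le\I(U;Z),\label{eq:a}\\
R_c+R_0+R_j&\le\I(X;Y_j),\label{eq:b}\\
R_c+R_0+R_j&\le\I(X;Z)+\Delta_j(U)=\I(U;Z)+\I(X;Y_j|U).\label{eq:c}
\end{align}
Choose $\theta\in[0,1]$ with $\theta\,\I(U;Z)=R_c$. Let $U'$ be $U$ erased independently with probability $1-\theta$. Then $\I(U';Z)=R_c$ and
\begin{equation}\label{eq:erase}
R_c+\I(X;Y_j|U')=\theta\,[\I(U;Z)+\I(X;Y_j|U)]+(1-\theta)\,\I(X;Y_j)\ge R_c+R_0+R_j.
\end{equation}
Thus $(U',X)$ satisfies \eqref{eq:RN}. The support lemma gives the cardinality bound.
\end{IEEEproof}

\begin{remark}
For $R_1=R_2=0$, case (i) is \cite[Proposition~11]{NE} and case (ii) is contained in \cite[Theorem~1]{SV}. In the latter case the stronger receiver can be dropped, which is no longer possible when it has the larger private rate. We claim no priority for case (i), or for instances of (ii) that lie in the classes of \cite{OWT}.
\end{remark}

\section{Secrecy in BC With Message Cognition}
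\label{sec:sec}
This section recalls the two secrecy regions claimed in \cite{MSB} and proves the inner bound with which they will be compared.

\subsection{Secrecy Criteria and Claimed Regions}
The encoder may now use private randomness. The third receiver still decodes $M_c$, but is an eavesdropper on the other messages.

\textbf{1. Joint secrecy} requires $\I(M_0M_1M_2;Z^n)\to0$. Let $\mathcal R_J$ be the set of nonnegative quadruples such that, for some $U-V-X-(Y_1,Y_2,Z)$ and with $V_1=X$, $V_2=V$,
\begin{align*}
R_c&\le\I(U;Z),\\
R_0+R_j&\le\I(V_j;Y_j|U)-\I(V_j;Z|U),\\
R_c+R_0+R_j&\le\I(V_j;Y_j)-\I(V_j;Z|U).
\end{align*}
Theorem~5 of \cite{MSB} asserts that this is the capacity region if $Y_1$ is more capable than $Z$. Replacing $V$ by $X$ raises both bounds for $j=2$ by $\Delta_2(V)$. Hence $V=X$ is optimal if $Y_2$ is more capable than $Z$.

\textbf{2. Individual secrecy} requires $\I(M_0M_j;Z^n)\to0$. Let $\mathcal R_I$ be the set of nonnegative quadruples such that, for some $(U,X)$ and with $R_\otimes=\min\{R_1,R_2,\I(X;Z|U)\}$,
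\begin{align*}
R_c&\le\I(U;Z),\\
R_0+R_j&\le\Delta_j(U)+R_\otimes,\\
R_c+R_0+R_j&\le\I(X;Y_j)-\I(X;Z|U)+R_\otimes.
\end{align*}
Theorem~6 of \cite{MSB} asserts that this is the capacity region if both $Y_1$ and $Y_2$ are more capable than $Z$.

\subsection{Achievable Rate Region}
Put $\kappa=0$ for joint secrecy and $\kappa=\min\{R_1,R_2\}$ for individual secrecy. Let $\mathcal S_J$ and $\mathcal S_I$, respectively, consist of the nonnegative quadruples that for some $(U,X)$ satisfy \eqref{eq:a}--\eqref{eq:c} and
\begin{align}
R_0+R_j&\le\Delta_j(U)+\kappa,\label{eq:d}\\
R_c+R_0+R_j&\le\I(X;Y_j)-\I(X;Z|U)+\kappa.\label{eq:e}
\end{align}

\begin{proposition}\label{prop:sec}
Suppose that some input and auxiliary variable $U_0$ give $\Delta_1(U_0)>0$ and $\Delta_2(U_0)>0$. Then $\mathcal S_J$ and $\mathcal S_I$ are contained in the joint and the individual secrecy capacity region, respectively.
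\end{proposition}

The code combines the wiretap code and rate splitting of \cite{CK} with the one-time pad of \cite{CKS,MSB}. Its secrecy rests on the following known resolvability bound \cite{Hayashi,HK}.

\begin{lemma}\label{lem:soft}
Draw $U^n$ i.i.d.\ from $Q(u)$, and draw $2^{nR}$ satellites around it independently from $Q(x|u)$. Let $P$ be the law of $Z^n$ when a uniformly chosen satellite is sent. If $R>\I(X;Z|U)$, then $\E\,\mathbb D\big(P\,\|\,Q^n_{Z|U}(\cdot|U^n)\big)\to0$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:soft}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:sec}]
We may assume that \eqref{eq:b}, \eqref{eq:c}, \eqref{eq:d} and \eqref{eq:e} are strict. To see this, use the distribution of $U_0$ and its input with probability $\epsilon$, record the choice in the auxiliary variable, and multiply the rates by $1-\epsilon$. Apart from $\kappa$, each right side is at least the weighted average of its two values, and for $U_0$ these four right sides are at least $\Delta_j(U_0)>0$.

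\textbf{1. Messages.} Split $M_j=(M_j',M_j'')$, where $M_j'$ has $n\kappa$ bits. Split $M_1'\oplus M_2'=(M_a,M_b)$, where $M_a$ has rate $r\in[0,\kappa]$. Let $L$ be uniform private randomness of rate $\rho$. Put $C=(M_c,M_a)$ and $\bar M=(M_0,M_1'',M_2'')$.

\textbf{2. Codebook and decoders.} Use the code of Proposition~\ref{prop:sc} with cloud index $C$ and satellite index $(\bar M,M_b,L)$. Receiver $j$ knows $M_{3-j}''$, decodes the other indices, and removes the known pad $M_{3-j}'$.

\textbf{3. Reliability.} As in Proposition~\ref{prop:sc}, the expected error vanishes if $R_c+r$ is zero or less than $\I(U;Z)$, and
\begin{equation}\label{eq:rel}
R_0+R_j-r+\rho<\I(X;Y_j|U),\qquad R_c+R_0+R_j+\rho<\I(X;Y_j).
\end{equation}

\textbf{4. Secrecy.} Given $(C,\bar M)$, the input is a uniform choice among $2^{n(\kappa-r+\rho)}$ satellites of $u^n(C)$. As $C$ and $\bar M$ are independent, every codebook satisfies
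\[
\I(\bar M;Z^n)\le\I(\bar M;Z^n|C)\le\E\,\mathbb D\big(P_{Z^n|C,\bar M}\,\|\,Q^n_{Z|U}(\cdot|u^n(C))\big).
\]
By Lemma~\ref{lem:soft}, the average over codebooks vanishes if $\kappa-r+\rho>\I(X;Z|U)$. Together with step 3, this yields codebooks for which error plus leakage vanishes. For $\kappa=0$ this is joint secrecy. In general, $M_j'$ is independent of $(C,\bar M,M_b,L)$, and hence of $(\bar M,Z^n)$. So $\I(M_0M_j;Z^n)\le\I(\bar M;Z^n)$, which gives individual secrecy.

\textbf{5. Choice of rates.} Write $z=\I(X;Z|U)$. If $\kappa\le z$, take $r=0$ and $\rho=z-\kappa$. Then \eqref{eq:rel} follows from \eqref{eq:d} and \eqref{eq:e}. If $\kappa>z$, take $\rho=0$ and $r=\min\{\kappa-z,\ \I(U;Z)-R_c\}$. Then \eqref{eq:rel} follows from \eqref{eq:b}, \eqref{eq:c} and \eqref{eq:d}. In both cases $R_c+r\le\I(U;Z)$ and $\kappa-r+\rho\ge z$. Multiplying $R_c$ and $r$ by a factor just below one, and increasing $\rho$ slightly, meets all the conditions.
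\end{IEEEproof}

\section{The Joint and Individual Secrecy Capacity Regions}
\label{sec:cap}
This section shows that the more capable assumption does not suffice for either claimed region, and then treats ordered channels.

\subsection{Counterexample With More Capable Receivers}
\begin{theorem}\label{thm:secfalse}
For $Q_\star$, both $Y_1$ and $Y_2$ are more capable than $Z$, and every point of $\mathcal R_J$ or $\mathcal R_I$ has $R_0\le\frac13$. Both secrecy capacity regions contain $(0,\frac{25}{72},0,0)$. Hence \cite[Theorems~5 and~6]{MSB} are false.
\end{theorem}
\begin{IEEEproof}
Since $A$ and $A\oplus B$ determine $X$,
\[
2\,\I(X;Y_1)=\Hh(A)+\Hh(A\oplus B)\ge\Hh(X)\ge\I(X;Y_2).
\]
With \eqref{eq:tap}, this gives $\I(X;Z)\le\I(X;Y_1)$. The same holds for $Y_2$ by symmetry.

Both claimed regions imply $R_0\le\Delta_j(U)$, because $V=X$ is optimal in $\mathcal R_J$ and $R_\otimes\le R_j$ in $\mathcal R_I$. By \eqref{eq:tap},
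\[
2R_0\le\Delta_1(U)+\Delta_2(U)=\I(X;Z|U)\le\tfrac23.
\]
For two uses, \eqref{eq:two} gives $\Delta_j(D)=2-(\frac43-\frac1{36})=\frac{25}{36}$. When $R_c=\kappa=0$, condition \eqref{eq:d} implies the other four. Proposition~\ref{prop:sec} with $U=U_0=D$ therefore gives $R_0=\frac{25}{36}$ per pair of uses.
\end{IEEEproof}

\begin{remark}
The same choice gives $(0,0,\frac{25}{72},\frac{25}{72})$ under joint secrecy. This contradicts \cite[Corollary~2]{MSB}, which would force $R_1+R_2\le\frac23$.
\end{remark}

\subsection{Secrecy Capacity for Ordered More Capable Channels}
\begin{theorem}\label{thm:sec}
Let the channel be ordered, and let $Y_1$ and $Y_2$ both be strictly more capable than $Z$. Then the joint secrecy capacity region is $\mathcal S_J=\mathcal R_J$, and the individual secrecy capacity region is $\mathcal S_I$. In case (i), $\mathcal S_I=\mathcal R_I$.
\end{theorem}
\begin{IEEEproof}
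For each $j$, pick an input distribution with $\I(X;Y_j)>\I(X;Z)$. A fair coin $U_0$ choosing between the two has $\Delta_j(U_0)>0$, so Proposition~\ref{prop:sec} gives achievability.

For the converse, keep $W$, $M$ and $U$ as in the proof of Theorem~\ref{thm:ns}. The derivation of \eqref{eq:a}--\eqref{eq:c} holds for randomized encoders too. We have $\I(M;Z^n)\le n\kappa+o(n)$ under either criterion. For the individual one, this follows from $\I(M;Z^n)\le\I(M_0M_j;Z^n)+nR_{3-j}$. By Fano's inequality,
\[
\I(M;Z^n|W)\le\I(M;Z^n)+\Hh(W|Z^n)\le n\kappa+o(n).
\]
Identity \eqref{eq:tele} of the Appendix, with $J=Y_j$ and $(W,M)$ in place of $W$, shows that $\Delta_j^n(WM)\ge0$, since $Y_j$ is more capable than $Z$. Hence
\[
\I(M;Y_j^n|W)=\Delta_j^n(W)-\Delta_j^n(WM)+\I(M;Z^n|W)\le\Delta_j^n(W)+n\kappa+o(n).
\]
Adding $\I(W;Y_j^n)$ gives
\[
\I(WM;Y_j^n)\le\I(X^n;Y_j^n)-\I(X^n;Z^n|W)+n\kappa+o(n).
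\]
By \eqref{eq:fano} and Lemma~\ref{lem:one}, these two bounds yield \eqref{eq:d} and \eqref{eq:e} in the same limit as before.

It remains to compare the regions. With $V=X$, the region $\mathcal R_J$ is given by \eqref{eq:a}, \eqref{eq:d} and \eqref{eq:e} for $\kappa=0$. These imply \eqref{eq:b} and \eqref{eq:c}, so $\mathcal R_J=\mathcal S_J$. Likewise, $R_\otimes=\min\{\kappa,\I(X;Z|U)\}$ gives $\mathcal R_I\subseteq\mathcal S_I$.

In case (i), take a point of $\mathcal S_I$ and form $U'$ as in \eqref{eq:erase}. Then $\Delta_j(U')-\Delta_j(U)=(1-\theta)[\I(U;Y_j)-\I(U;Z)]\ge0$. So \eqref{eq:erase} and \eqref{eq:d} give the second condition of $\mathcal R_I$ for $U'$. Adding $R_c=\I(U';Z)\le\I(U';Y_j)$ gives the third.
\end{IEEEproof}

\begin{remark}
In case (ii), $\mathcal S_I$ can be strictly larger than $\mathcal R_I$. Let $Y_1=Y_2$ reveal one of $A,B,A\oplus B$, chosen uniformly, together with the choice. Let $Z$ be $B$ erased with probability $\frac13$. Then
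\[
3\,[\I(X;Y_j)-\I(X;Z)]=\Hh(A)+\Hh(A\oplus B)-\Hh(B)\ge0,
\]
with strict inequality for uniform $X$. Uniform $X$ and $U=B$ put $(0,\frac23,\frac13,\frac13)$ in $\mathcal S_I$. In $\mathcal R_I$, however, $R_0+R_1=1$ forces $\I(X;Y_1|U)=1$. Then $\Hh(B|U)=1$, and so $R_0\le\Delta_1(U)=\frac13$. The region $\mathcal R_I$ misses the option of placing part of the padded message in the cloud index.
\end{remark}

\subsection{Discussion}
The three converses in \cite{MSB} share one invalid step, found in its equations (13)--(14) and in its Lemma~3. A conditioning variable $K$ is fixed at its most favorable value. This changes the law of $(U,X)$, yet the resulting bound is combined with bounds for the original law. Indeed, with $V=X$ and no other conditioning, that lemma reads $\I(K;Y)\ge\I(K;Z)$ for all $K$. It would thus make every more capable receiver less noisy. For $Q_\star$ with uniform input, $\I(B;Y_1)=0$ while $\I(B;Z)=\frac16$.

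\section{Conclusion}
One channel with a two-bit input shows that Theorems~1, 5 and~6 of \cite{MSB} fail as stated. The computation consists of \eqref{eq:tap} and \eqref{eq:two}. The main theorem does hold for ordered channels. If both legitimate receivers are also strictly more capable than the eavesdropper, the joint secrecy region holds as stated and the individual one holds in the form $\mathcal S_I$. We have not determined the capacity regions of $Q_\star$, nor the joint secrecy region of ordered channels with only one more capable receiver.

\appendices
\section{Proof of Lemma~\ref{lem:one}}
\label{app:one}
Let $J$ be any output of a memoryless channel with input $X$, and put $U_J=(T,W,J^{T-1},Z_{T+1}^n)$. The $i$th increment of the sequence $\I(X^n;J^iZ_{i+1}^n|W)$, $0\le i\le n$, is
\[
\I(X_i;J_i|WJ^{i-1}Z_{i+1}^n)-\I(X_i;Z_i|WJ^{i-1}Z_{i+1}^n).
\]
Summing gives a form of the Csisz\'ar sum identity \cite{CK}, valid without any ordering:
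\begin{equation}\label{eq:tele}
\I(X^n;J^n|W)-\I(X^n;Z^n|W)=n\,[\I(X;J|U_J)-\I(X;Z|U_J)].
\end{equation}
Every $U_J$ satisfies the first claim of the lemma. Indeed, $\I(X^n;Z^n|W)=\sum_i[\Hh(Z_i|WZ_{i+1}^n)-\Hh(Z_i|X_i)]$, and conditioning on $J^{i-1}$ cannot increase the first entropy. It remains to choose $J$.

\emph{Case (i).} Take $J$ constant and $U=U_J$. With $K=Y_j^{T-1}$, identity \eqref{eq:tele} for the output $Y_j$ gives
\[
\Delta_j^n(W)=n\,\Delta_j(UK)=n\,[\Delta_j(U)-\I(K;Y_j|U)+\I(K;Z|U)]\le n\,\Delta_j(U).
\]

\emph{Case (ii).} Only the marginal channels matter, so by symmetry we may assume $X-Y_1-Y_2$. We use an auxiliary receiver, in the spirit of \cite{GN}, that lies between the two. For $\alpha\in[0,1]$, let $J$ always reveal $Y_2$ and, independently with probability $\alpha$, also reveal $Y_1$. Then, for every $U$,
\begin{equation}\label{eq:mix1}
\I(X;J|U)=\alpha\,\I(X;Y_1|U)+(1-\alpha)\,\I(X;Y_2|U).
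\end{equation}
For $n$ uses we argue as in Shearer's lemma \cite{Shearer}. Put $c_i=\Hh(Y_{1i}|WY_2^nY_1^{i-1})-\Hh(Y_{1i}|X_iY_{2i})$, so that $\sum_ic_i=\I(X^n;Y_1^n|W)-\I(X^n;Y_2^n|W)$. For any set $\mathcal E$ of times, the chain rule and the fact that conditioning reduces entropy give
\[
\I\big(X^n;(Y_{1i})_{i\in\mathcal E}\,\big|\,WY_2^n\big)\ge\sum_{i\in\mathcal E}c_i.
\]
Averaging over the set of times at which $Y_1$ is revealed, we obtain
\begin{equation}\label{eq:mixn}
\I(X^n;J^n|W)\ge\alpha\,\I(X^n;Y_1^n|W)+(1-\alpha)\,\I(X^n;Y_2^n|W).
\end{equation}
The functions $g_j(\alpha)=n\Delta_j(U_J)-\Delta_j^n(W)$ are continuous. By \eqref{eq:tele}--\eqref{eq:mixn},
\[
\alpha\,g_1(\alpha)+(1-\alpha)\,g_2(\alpha)\ge0\qquad(0\le\alpha\le1).
\]
So the closed sets $\{g_1\ge0\}$ and $\{g_2\ge0\}$ cover $[0,1]$. The first contains $1$ and the second contains $0$. Since $[0,1]$ is connected, they share a point, and there $U=U_J$ satisfies the second claim for both $j$.\hfill$\blacksquare$

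\section{Proof of Lemma~\ref{lem:soft}}
\label{app:soft}
Let $N=2^{nR}$ and $\Lambda_l=\prod_iQ(Z_i|X_i(l))/Q(Z_i|U_i)$. By symmetry, the expected divergence equals $\E\log(N^{-1}\sum_l\Lambda_l)$ when satellite $1$ is sent. Given $(U^n,X^n(1),Z^n)$, each $\Lambda_l$ with $l\ne1$ has mean one. Jensen's inequality and $\ln(1+t)\le t^s/s$, valid for $0<s\le1$, give the upper bound
\[
\E\log\Big(1+\frac{\Lambda_1}{N}\Big)\le\frac1{s\ln2}\left(2^{-sR}\;\E\left[\Big(\frac{Q(Z|X)}{Q(Z|U)}\Big)^{s}\right]\right)^{n}.
\]
The base of the $n$th power equals one at $s=0$, where its derivative is $(\I(X;Z|U)-R)\ln2<0$. It is therefore less than one for small $s>0$.\hfill$\blacksquare$

\end{document}
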